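# The worst-case rate of a modified Hager–Zhang method on smooth convex functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Wu and Ji designed a modified conjugate gradient (MCG) method for impulse noise removal and proved its global convergence without strong convexity. We study its worst-case error, uniformly in the dimension, on convex functions with an $L$-Lipschitz gradient, starting within unit distance of a minimizer. Let $\delta$ be the line search constant. If the direction parameter satisfies $t>1/2$ and $L$ is sufficiently large, then this error after $k$ iterations is $k^{-\Theta(\sqrt{\delta/L})}$, up to factors independent of $k$. Steepest descent with the same line search has error $O(1/k)$. The lower bound holds for every admissible $t>1/4$. In $\ell^2$, again for large $L$, the iterates can be unbounded although a minimizer exists, and they can fail to converge weakly although the level sets are bounded. For $t>1/2$, truncating the conjugate gradient parameter at zero restores both the rate $O(1/k)$ and weak convergence.

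**KEYWORDS:** conjugate gradient method, Armijo-type line search, lower bound, weak convergence

**MSC2010:** 90C25 90C30 65K05

## INTRODUCTION

The two-phase scheme of Chan et al [1] removes impulse noise by locating the damaged pixels and then minimizing an edge-preserving function of their values. This problem has many variables, and for the Huber potential it is smooth and convex but not strongly convex. For this reason Wu and Ji [2] modified the conjugate gradient method of Hager and Zhang [3]. Under an Armijo-type line search, they proved that their MCG method satisfies $\liminf\|g_k\|=0$ whenever the initial level set is bounded and the gradient is Lipschitz continuous. For the edge-preserving function they deduced that a subsequence converges to a minimizer. It is natural to ask whether convexity also gives a rate in terms of the initial distance to a minimizer, and convergence of the whole sequence, independently of the dimension.

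Such conclusions are familiar for simpler methods. Burachik et al [4] proved full convergence of steepest descent with inexact line searches on convex functions. Alvarez and Attouch [5] obtained weak convergence for a proximal method with nonnegative inertia.

Several negative results are also known. Powell [6] showed that the Polak–Ribière method can fail on a nonconvex function, and Gilbert and Nocedal [7] analysed the remedy of truncating its parameter at zero. Das Gupta et al [8] showed by computer-assisted analysis that classical conjugate gradient methods can have worse linear rates than gradient descent on strongly convex functions. Bolte and Pauwels [9] constructed a smooth convex function on which the iterates of steepest descent do not converge. The examples in Refs. 6, 8 and 9 use exact line searches. Vernimmen and Glineur [10] studied gradient descent with arbitrary errors of bounded relative size. None of these results applies to the MCG method, whose step-sizes are bounded and whose directions are fixed by a formula.

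Call a function *$L$-smooth* if its gradient is $L$-Lipschitz. Let $\mathscr E_k(L)$ be the supremum of $f(x_k)-\min f$ for the MCG method, taken over all finite dimensions, all $L$-smooth convex functions, and all starting points within distance $1$ of a minimizer. The method has parameters $t,\rho,\tau,\delta$, recalled below. In this study we prove that, for $t>1/2$ and $L\geqslant C_0\max\{\delta,1/\tau\}$,

$$K^{-1}k^{-C_1\sqrt{\delta/L}}\leqslant \mathscr E_k(L)\leqslant K\,k^{-C_2\sqrt{\delta/L}},\qquad k\geqslant1. \tag{1}$$

Here $C_0,C_1,C_2>0$ depend only on $t$ and $\rho$, and $K$ does not depend on $k$. This covers the values $t=1,2$ used in Ref. 2, and the lower bound holds for all $t>1/4$. Thus the Lipschitz constant enters the exponent, and no fixed power of $k$ is a valid rate for all $L$. The same construction shows that weak convergence can fail in $\ell^2$.

The examples exploit a short step followed by a negative conjugate gradient parameter. One gradient then enters the total displacement with the wrong sign, so a direction that is uphill for every recent gradient can have no effect on the iterates. We describe gradients by their Gram matrix and then interpolate, as in performance estimation [11, 12], using the extension theorem of Azagra et al [13]. The upper bound uses the pigeonhole argument over scales known as quantitative differentiation [14].

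## ALGORITHM AND ITS CONVERGENCE RATE

Let $f$ be an $L$-smooth convex function on a real Hilbert space, with a minimizer $z$. We write

$$g_k=\nabla f(x_k),\quad y_k=g_{k+1}-g_k,\quad s_k=x_{k+1}-x_k,\quad f_k=f(x_k),\quad \Delta_k=f_k-f(z),$$

and $\gamma=\sqrt{\delta/L}$. Positive constants denoted by $C$ depend only on $t$ and $\rho$. Those denoted by $K$ may also depend on $\tau,\delta,L$. Unnumbered constants may change from line to line. The method of Ref. 2, with stopping tolerance zero, is as follows.

**Algorithm 1**

Step 1: Choose $x_0$, $t>1/4$, $\tau>0$ and $\rho,\delta\in(0,1)$. Put $k=0$.

Step 2: If $g_k=0$, stop. All later iterates are understood to equal $x_k$.

Step 3: Put $d_0=-g_0$. For $k\geqslant1$ put $d_k=-g_k+\beta_kd_{k-1}$, where

$$\beta_k=\frac{\langle g_k,y_{k-1}\rangle}{D_k}-\frac{t\|y_{k-1}\|^2\langle g_k,d_{k-1}\rangle}{D_k^2},\qquad D_k=\|d_{k-1}\|^2+\max\{\langle d_{k-1},y_{k-1}\rangle,0\}. \tag{2}$$

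Step 4: Let $a_k$ be the largest of $\tau,\tau\rho,\tau\rho^2,\dots$ for which

$$s_k=a_k\frac{|\langle g_k,d_k\rangle|}{\|d_k\|^2}\,d_k \tag{3}$$

satisfies

$$f(x_k+s_k)\leqslant f_k-\delta\|s_k\|^2. \tag{4}$$

Step 5: Put $x_{k+1}=x_k+s_k$, increase $k$ by one, and return to Step 2.

Throughout this section we assume $L\geqslant\max\{2\delta,1/\tau\}$. Put

$$c=1-\frac1{4t},\quad \omega_k=\frac{\|d_k\|}{\|g_k\|},\quad q_k=\frac{\|y_{k-1}\|}{\|d_{k-1}\|},\quad \theta_k=\frac{|\beta_k|\,\|d_{k-1}\|}{\|d_k\|},$$

with $q_0=\theta_0=0$. The estimates (5) below are from Ref. 2.

**Lemma 1** *At every iteration,*

$$\langle g_k,d_k\rangle\leqslant-c\|g_k\|^2,\qquad c\leqslant\omega_k\leqslant1+q_k+tq_k^2\leqslant K, \tag{5}$$

$$\|s_k\|\geqslant\frac{\rho c\|g_k\|}{L\omega_k},\qquad \theta_k^2\leqslant1-\frac{2c-1}{\omega_k^2}. \tag{6}$$

*In particular, if $t>1/2$, then $\theta_k\leqslant\theta$ for some $\theta<1$ depending only on the parameters and $L$.*

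*Proof:* For $k=0$, (5) is clear. For $k\geqslant1$, put $u=\langle g_k,d_{k-1}\rangle/D_k$. Then

$$\langle g_k,d_k\rangle=-\|g_k\|^2+u\langle g_k,y_{k-1}\rangle-tu^2\|y_{k-1}\|^2\leqslant-c\|g_k\|^2 .$$

This calculation is valid for arbitrary vectors, and it gives $\omega_k\geqslant c$. The upper bounds follow from $D_k\geqslant\|d_{k-1}\|^2$ and $q_k\leqslant L\|s_{k-1}\|/\|d_{k-1}\|\leqslant L\tau/c$.

A trial step $s$ with factor $a$ satisfies $\langle g_k,s\rangle=-\|s\|^2/a$, so it passes (4) when $1/a\geqslant\delta+L/2$. Hence $a_k\geqslant\rho/L$, which gives the first part of (6). The second follows by expanding $\|\beta_kd_{k-1}\|^2=\|d_k+g_k\|^2$. □

The number $\theta$ depends on $L$. The constants in the next lemma do not.

**Lemma 2** *Suppose that $\|g_i\|\geqslant\varepsilon>0$ for $j\leqslant i<l$. Then*

$$l-j\leqslant1+\frac{CL^2(f_j-f_l)}{\delta\varepsilon^2}. \tag{7}$$

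*If $t>1/2$, then also*

$$\sum_{i=j}^k\frac{\theta_{i+1}\cdots\theta_k}{\|d_i\|}\leqslant\frac C\varepsilon,\qquad j\leqslant k<l. \tag{8}$$

*Proof:* Let $j<i<l$. If $q_i\geqslant1$, then $L\|s_{i-1}\|\geqslant\|d_{i-1}\|\geqslant c\varepsilon$. Otherwise $\omega_i\leqslant2+t$, and (6) bounds $\|s_i\|$ from below. Thus one of any two consecutive steps has length at least $\varepsilon/(CL)$. Summing (4) gives (7).

Call $i$ *long* if $\omega_i>3+t$, and *short* otherwise. If $i-1$ and $i$ are both long, then $\|d_i\|\geqslant2\|d_{i-1}\|$. Indeed, otherwise

$$q_i\leqslant\frac{\|g_i\|+\|g_{i-1}\|}{\|d_{i-1}\|}<\frac{3}{3+t}<1,$$

and (5) gives $\omega_i<2+t$.

Split $j,\dots,k$ into blocks by starting a new block at each short index. The sum of $1/\|d_i\|$ over one block is at most $1/(c\varepsilon)+2/((3+t)\varepsilon)$. All $\theta_i$ are at most $1$, and at a short index $\theta_i^2\leqslant1-(2c-1)/(3+t)^2$. The contributions of the blocks to (8), counted from the last, are therefore bounded by a geometric series. □

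The following result limits how far a path of given length can travel when the function decreases only slightly.

**Lemma 3** *Let $t>1/2$. Suppose that $\|g_i\|\geqslant\varepsilon$ and $\|s_i\|\leqslant\sigma$ for $j\leqslant i<l$, and let $\Lambda=\sum_{i=j}^{l-1}\|s_i\|>0$. Then*

$$\frac{\|x_l-x_j\|^2}{\Lambda}\leqslant\frac{C(f_j-f_l)}{\varepsilon}+\gamma^2\Lambda+K\sigma. \tag{9}$$

*Proof:* Let $x(r)$, $0\leqslant r\leqslant\Lambda$, be the polygon through $x_j,\dots,x_l$, parametrized by arc length. Let $\varphi(r)$ interpolate the values $f_i$ linearly. Then $\varphi$ is nonincreasing, and $f(x(r))\leqslant\varphi(r)$ by convexity.

For an interval $J=[b,b+3\ell]\subset[0,\Lambda]$, put

$$u=\frac{x(b+3\ell)-x(b)}{3\ell},\qquad \varphi_J=\varphi(b)-\varphi(b+3\ell),\qquad e_J=\max_{r\in J}\|x(r)-x(b)-(r-b)u\|.$$

Note that $\|u\|\leqslant1$. If the vertex $x_i$ is reached in the middle third of $J$, convexity gives

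$$\langle g_i,x(b)-x_i\rangle\leqslant\varphi_J,\qquad \langle g_i,x(b+3\ell)-x_i\rangle\leqslant0 .$$

Each of $x_i-x(b)$ and $x(b+3\ell)-x_i$ lies within $e_J$ of a multiple of $u$ with coefficient at least $\ell$. Hence

$$|\langle g_i,u\rangle|\leqslant(\varphi_J+e_J\|g_i\|)/\ell .$$

The numbers $H_i=|\langle d_i,u\rangle|/\|d_i\|\leqslant1$ satisfy $H_i\leqslant\theta_iH_{i-1}+|\langle g_i,u\rangle|/\|d_i\|$. Let $i_0$ be the first vertex in the middle third. By (5) and (8), every vertex there satisfies

$$H_i\leqslant\theta^{\,i-i_0}+\frac{C\varphi_J}{\varepsilon\ell}+\frac{e_J}{c(1-\theta)\ell}.$$

Now integrate $\langle x'(r),u\rangle$ over the middle third. The part before the first vertex, or the whole third if it contains no vertex, has length at most $\sigma$. The integral is at least $\ell\|u\|^2-2e_J$. Therefore

$$|J|\,\|u\|^2\leqslant C\varphi_J/\varepsilon+K_1(e_J+\sigma). \tag{10}$$

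Fix an integer $M\geqslant\max\{2,2K_1/\gamma^2\}$. At level $m$, divide $[0,\Lambda]$ into $M^m$ equal intervals, and let $v_m$ equal the mean of $x'$ on each of them. The numbers $I_m=\int\|v_m\|^2$ satisfy

$$I_0=\|x_l-x_j\|^2/\Lambda,\qquad I_m\leqslant\Lambda,\qquad I_{m+1}-I_m=\int\|v_{m+1}-v_m\|^2 .$$

Thus $I_{m+1}-I_m\leqslant\Lambda/M^2$ for some $m<M^2$.

Let $J$ be an interval of this level. At the division points of the next level, the deviation defining $e_J$ is at most $\int_J\|v_{m+1}-v_m\|$. The deviation is $2$-Lipschitz, so $e_J\leqslant\int_J\|v_{m+1}-v_m\|+|J|/M$. The Cauchy–Schwarz inequality gives $\sum_Je_J\leqslant2\Lambda/M$. Summing (10), we obtain

$$I_0\leqslant I_m\leqslant C(f_j-f_l)/\varepsilon+\gamma^2\Lambda+K_1M^{M^2}\sigma .\qquad\square$$

**Theorem 1** *Let $t>1/2$, $L\geqslant\max\{2\delta,1/\tau\}$ and $\|x_0-z\|\leqslant1$. Then $\Delta_k\leqslant Kk^{-C_2\gamma}$ for all $k\geqslant1$.*

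*Proof:* Since $\Delta_0\leqslant L/2$, every step has length at most $\sigma=\sqrt{L/(2\delta)}$, and $\sigma\geqslant1$. Let $b\in(0,1/2)$ be a constant to be chosen in terms of $t$ and $\rho$. Choose $R_0$ so that $\sigma\leqslant bR_0$ and the last term of (9) is at most $b\gamma R_0$.

Let $R\geqslant R_0$. Suppose that $\|x_i-z\|$ first exceeds $R$ at $i=j$ and first exceeds $2R$ at $i=l$. We claim that

$$\Delta_l\leqslant\Delta_j/(1+b\gamma). \tag{11}$$

We may assume $\Delta_l>0$. Since $\|x_j-z\|\leqslant R+\sigma$, we have $j<l$ and $\|x_l-x_j\|\geqslant R/2$. By convexity, $\|g_i\|\geqslant\varepsilon:=\Delta_l/(2R)$ for $j\leqslant i<l$. Put $\psi=\Delta_j/\Delta_l-1$, so that $(f_j-f_l)/\varepsilon=2R\psi$. By (4), $\Lambda^2\leqslant(l-j)(f_j-f_l)/\delta$. Hence (7) gives

$$\Lambda\leqslant\sigma+CR\psi/\gamma^2 .$$

If $\psi\leqslant b\gamma$, then $\Lambda\leqslant CbR/\gamma$, and each term on the right of (9) is at most $Cb\gamma R$. It follows that $R^2/4\leqslant Cb^2R^2$, with $C$ independent of $b$. We fix $b$ so small that this is impossible. This proves (11).

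Given $k$, let $m\geqslant0$ be the least integer such that $\|x_i-z\|\leqslant2^{m+1}R_0$ for all $i\leqslant k$. Applying (11) $m$ times gives

$$\Delta_k\leqslant\tfrac L2(1+b\gamma)^{-m}\leqslant\tfrac L2\,2^{-mb\gamma}.$$

If $k\geqslant2$ and $\Delta_k>0$, then (7) with $j=0$, $l=k$ and $\varepsilon=\Delta_k/(2^{m+1}R_0)$ gives $\Delta_k\leqslant K2^m/\sqrt k$. This bound is trivial in the remaining cases. We use the first bound when $2^m\geqslant k^{1/4}$ and the second otherwise. The result follows with $C_2=b/4$. □

For comparison, a much better bound holds when negative values of $\beta_k$ are excluded. Its proof adapts the argument of Ref. 5. The statement includes steepest descent.

**Theorem 2** *Under the assumptions of Theorem 1, replace each $\beta_k$ by any number in $[0,\max\{\beta_k,0\}]$. Then $\Delta_k\leqslant K/k$, and $\{x_k\}$ converges weakly to a minimizer.*

*Proof:* The new direction is a convex combination of $-g_k$ and the direction of Step 3, so Lemma 1 remains valid. For any minimizer $z'$, put $H_k=\max\{\langle d_k,x_k-z'\rangle,0\}/\|d_k\|$. Since $\langle g_k,x_k-z'\rangle\geqslant0$, we have $H_0=0$ and $H_k\leqslant\theta(H_{k-1}+\|s_{k-1}\|)$. Hence $\sum H_k^2\leqslant K\sum\|s_k\|^2\leqslant K$. Moreover,

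$$\|x_{k+1}-z'\|^2\leqslant\|x_k-z'\|^2+2H_k\|s_k\|+\|s_k\|^2 .$$

Thus $\|x_k-z'\|$ converges, and $\|x_k-z\|\leqslant K$. By (4)–(6) and convexity, $\Delta_k-\Delta_{k+1}\geqslant\Delta_k^2/K$, which gives $\Delta_k\leqslant K/k$. Every weak cluster point is therefore a minimizer. Since the distance to each minimizer converges, Opial's lemma [15] gives weak convergence. □

## WORST-CASE EXAMPLES

In this section all parameters of Algorithm 1 are arbitrary. We first design a cycle of four iterations in which one gradient has a negative weight. We then add slowly varying components to its gradients, and finally interpolate the resulting data by a convex function.

The cycle depends on a small number $\eta>0$, a large number $B$ and a large integer $N$, chosen in this order. Define

$$G_0=(-1,0,0,0),\quad G_1=(\eta^2,2,0,0),\quad G_2=(\tfrac12+\eta,\tfrac12,\tfrac12,0),\quad G_3=(0,0,-\eta,B).$$

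Let $P_0=-G_0$ and $P_j=-G_j+b_jP_{j-1}$ be the directions that (2) produces from these gradients. Put

$$\varsigma_0=\varsigma_2=1,\qquad \varsigma_1=\varsigma_3=\rho^N,\qquad A_j=\varsigma_j\frac{|\langle G_j,P_j\rangle|}{\|P_j\|^2}.$$

The points of the cycle are, for $0\leqslant i\leqslant4$,

$$Z_i=\sum_{j<i}A_jP_j=-\sum_{j=0}^3W_{ij}G_j,\qquad W_{ij}=\sum_{r=j}^{i-1}A_r\,b_{j+1}\cdots b_r .$$

We call $W_j=W_{4j}$ the *weight* of $G_j$, and put $W=\sum_jW_j$.

Successive cycles will have sizes $\lambda_n>0$, with ratios $\zeta_n=\lambda_{n+1}/\lambda_n\in[\frac12,1]$. To join them, put $D_*=\|P_3\|^2+1-\langle G_3,P_3\rangle$ and

$$\chi_0=\chi_1=0,\qquad \chi_3(\zeta)=\frac{D_*\zeta^2-t(\zeta^2+\|G_3\|^2)}{D_*-2t},\qquad \chi_2(\zeta)=-\frac{1+\chi_3(\zeta)}{b_3}.$$

Let $T$ be the infinite symmetric matrix with

$$T_{4n+i,\,4n+j}=\langle G_i,G_j\rangle,\qquad T_{4n+j,\,4n+4}=\chi_j(\zeta_n)/\zeta_n\qquad(0\leqslant i,j\leqslant3),$$

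and with all entries not determined by these formulas equal to zero. From now on $k=4n+j$ with $0\leqslant j\leqslant3$, and the index $l$ belongs to cycle $m=\lfloor l/4\rfloor$.

**Lemma 4** *There are $\eta,B,N$ and $\nu>0$, depending only on $t$ and $\rho$, such that $W_1<0<W$ and the following hold for every $a>0$ and every such sequence $\{\lambda_n\}$.*

*(i) $T$ is a bounded operator on $\ell^2$, and $T-\nu I$ is positive semidefinite.*

*(ii) Suppose that vectors $g_k$ satisfy*

$$\langle g_k,g_l\rangle=\lambda_n\lambda_mT_{kl} \tag{12}$$

*whenever $|n-m|\leqslant1$. Then Step 3 and (3), with $a_k=a\varsigma_j$, produce the points*

$$x_{4n+i}=x_{4n}-a\sum_{j=0}^3W_{ij}\,g_{4n+j},\qquad0\leqslant i\leqslant4. \tag{13}$$

*(iii) If (12) holds for all $k,l$, then $\langle g_k,x_l-x_k\rangle\leqslant-\nu a\lambda_n^2$ for all $l\neq k$.*

*Proof:* *Choice of $\eta$.* At $\eta=0$ the terms containing $t$ vanish, and direct calculation gives

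$$b_1=2,\quad P_1=(2,-2,0,0),\quad b_2=-\tfrac1{48},\quad P_2=-\tfrac1{24}(13,11,12,0),\quad A_0=1,\quad A_2=\tfrac{216}{217}.$$

By continuity, for small $\eta>0$ we have

$$-1+A_2\langle G_0,P_2\rangle<0,\qquad \langle G_1,P_2\rangle<0,\qquad A_2\langle G_2,P_2\rangle<-\tfrac12, \tag{14}$$

as well as $-1<b_2<0$ and $0<1+A_2b_1b_2<1$. Since $P_1=(2+O(\eta^2),-2,0,0)$, we also have

$$\langle G_1,P_0\rangle=\eta^2>0,\qquad \langle G_2,P_1\rangle=2\eta+O(\eta^2)>0,\qquad \langle G_3,P_2\rangle=\eta/2>0. \tag{15}$$

The vector $G_3$ is orthogonal to $P_0$ and $P_1$. The denominator $D$ in the formula for $b_3$ does not depend on $B$, and it exceeds $1$ for small $\eta$. We fix $\eta<1/t$ with all these properties.

*Choice of $B$.* As $B\to\infty$,

$$b_3=\frac{B^2}{D}\Big(1-\frac{t\eta}{2D}\Big)+O(1).$$

Thus $b_3$ is positive and of order $B^2$, and $D_*$ is of order $B^4$. Uniformly for $\zeta\in[\frac12,1]$, we get $\chi_3=\zeta^2+O(B^{-2})$ and $\chi_2=O(B^{-2})$.

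Divide the rows and columns of $T$ with indices $4n+3$ by $B$. The diagonal blocks then tend to the Gram matrix of the independent vectors $G_0,G_1,G_2,(0,0,0,1)$. Each row has at most two further nonzero entries, and these are $O(1/B)$. Hence we can fix $B$ so that (i) holds for some $\nu>0$, $\chi_3>0$, and $-\frac18\leqslant\chi_2<0$.

*Choice of $N$.* As $N\to\infty$, we have $A_1,A_3\to0$. Therefore

$$Z_1,Z_2\to P_0,\qquad Z_3,Z_4\to P_0+A_2P_2,$$

$$W_{10},W_{20}\to1,\qquad W_{30},W_{40}\to1+A_2b_1b_2,\qquad (W_1,W_2,W_3)\to(A_2b_2,A_2,0).$$

For large $N$ it follows that $W_1<0<W$, that $0<W_{i0}<2$ for $i\geqslant1$, and that $\langle G_2,Z_4-Z_2\rangle<-\frac12$. We can also ensure that

$$\langle G_j,Z_i-Z_j\rangle<0\qquad(0\leqslant j\leqslant3,\ 0\leqslant i\leqslant4,\ i\neq j). \tag{16}$$

For $i=j+1$ this is the descent inequality in (5), and for $i=j-1$ it is (15). For $j=3$ and $i=0,1$, the left side equals $-A_2\eta/2$. For $(j,i)=(0,2)$ and $(2,0)$, it tends to $-1$ and $-\frac12-\eta$, respectively. In the remaining cases $j\leqslant2$ and $i\geqslant3$, and the limit is negative by (14). We fix such an $N$.

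*Proof of (ii).* The coefficients in (2) and (3) depend only on inner products, and they are unchanged by a common scaling. Hence if $d_{4n}=-g_{4n}$, cycle $n$ reproduces the coefficients $b_j$ and the points (13). By the definition of $\chi_2$,

$$\langle g_{4n+4},d_{4n+3}\rangle=\lambda_n^2(-\chi_3-b_3\chi_2)=\lambda_n^2 .$$

Thus $D_{4n+4}=\lambda_n^2D_*$, and

$$D_*^2\,\beta_{4n+4}=D_*(\zeta_n^2-\chi_3)-t(\zeta_n^2+\|G_3\|^2-2\chi_3)=0 .$$

So $d_{4n+4}=-g_{4n+4}$, and (ii) follows by induction.

*Proof of (iii).* The quantity $\langle g_k,x_l-x_k\rangle/(a\lambda_n^2)$ falls into one of four cases.

- If $4n\leqslant l\leqslant4n+4$, it is one of the numbers (16).
- If $l>4n+4$, it equals $\langle G_j,Z_4-Z_j\rangle-W_{i0}\chi_j(\zeta_n)$, where $i=\min\{l-4n-4,4\}$. This is at most $\langle G_j,Z_4-Z_j\rangle$ for $j\neq2$, and at most $-\frac14$ for $j=2$.
- If $l<4n$ and $j\geqslant1$, it equals $\langle G_j,Z_0-Z_j\rangle$, because $g_k$ is orthogonal to all earlier cycles.
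- If $l<4n$ and $j=0$, it is at most $-A_3$. Indeed, $\langle g_k,s_{k-1}\rangle=aA_3\lambda_{n-1}^2$ and $\langle g_k,s_{k-2}\rangle=-aA_2\chi_2(\zeta_{n-1})\lambda_{n-1}^2>0$, while $g_k$ is orthogonal to all earlier steps.

These give finitely many negative upper bounds, so (iii) holds after decreasing $\nu$. □

We use the following extension theorem (Theorem 2.4 of Ref. 13). Let values $f_k$ and vectors $g_k$ be prescribed at the points $x_k$ of an arbitrary subset of a Hilbert space, and suppose that

$$Q_{kl}:=f_l-f_k-\langle g_k,x_l-x_k\rangle\geqslant\frac{\|g_l-g_k\|^2}{2L'}\qquad\text{for all }k,l. \tag{17}$$

Then some $L'$-smooth convex function on the whole space has these values and gradients.

In the next lemma we allow an extra index $\infty$, which forms a cycle by itself and represents the minimizer. We set $\lambda_\infty=F_\infty=0$ and $X_\infty=p_\infty=0$.

**Lemma 5** *There are $\kappa,C_3,C_4>0$, depending only on $t$ and $\rho$, with the following property. Let $a\in\{\tau,\tau\rho,\dots\}$ satisfy $aL\geqslant C_3$. Let $\{\lambda_n\}$ be as above, let $F_n>0$, and let $X_n,p_k$ lie in a Hilbert space $\mathscr H$. Suppose that, for all finite indices,*

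$$\|p_k\|\leqslant\kappa\lambda_n,\qquad X_{n+1}-X_n=-a\sum_{j=0}^3W_j\,p_{4n+j}, \tag{18}$$

$$C_4\delta a^2\lambda_n^2\leqslant F_n-F_{n+1}\leqslant\kappa a\lambda_n^2, \tag{19}$$

*and that, for all indices including $\infty$,*

$$F_m-F_n-\langle p_k,X_m-X_n\rangle\geqslant\frac{\nu a}4(\lambda_m^2-2\lambda_n^2). \tag{20}$$

*Then there is an $(L/2)$-smooth convex function on $\ell^2\oplus\mathscr H$, with attained minimum $0$, on which a run of Algorithm 1 satisfies*

$$x_k=(\xi_k,\;X_n+o_k),\qquad F_{n+1}\leqslant f(x_k)\leqslant F_n ,$$

*where $\xi_k$ converges in norm and $\|o_k\|\to0$.*

*Proof:* Put $S_{kl}=\langle p_k,p_l\rangle/(\lambda_n\lambda_m)$ if $|n-m|\leqslant1$, and $S_{kl}=0$ otherwise. Each row has at most twelve nonzero entries, so $\|S\|\leqslant12\kappa^2\leqslant\nu$ for small $\kappa$. Let $u_k\in\ell^2$ be $\lambda_n$ times the $k$th column of $(T-S)^{1/2}$, and put $g_k=(u_k,p_k)$. Then (12) holds exactly for $|n-m|\leqslant1$, so Lemma 4(ii) applies.

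Define $x_k$ by (13) with $x_0=(0,X_0)$. By (18), $x_k=(\xi_k,X_n+o_k)$ with $\|o_k\|\leqslant C\kappa a\lambda_n$. The difference $\xi_l-\xi_k$ is a combination of the $u_r$ from the cycles between $n$ and $m$ inclusive, with coefficients of size at most $Ca$. The operator $T-S$ is bounded, and $\sum\lambda_n^2<\infty$ by (19). Hence $o_k\to0$, and $\xi_k$ converges to some $\xi_\infty$. Put

$$f_k=F_n-\tfrac j4(F_n-F_{n+1}),\qquad x_\infty=(\xi_\infty,0),\qquad f_\infty=0,\qquad g_\infty=0,\qquad o_\infty=0 .$$

We now verify (17). The number $\langle u_k,\xi_l-\xi_k\rangle$ is the expression in Lemma 4(iii), with $T-S$ in place of $T$. This changes at most twelve terms, each by at most $C\kappa^2a\lambda_n^2$. Thus

$$\langle u_k,\xi_l-\xi_k\rangle\leqslant-(\nu-C\kappa^2)a\lambda_n^2\qquad(l\neq k),$$

and the bound passes to the limit $l=\infty$. We also have

$$f_l-f_k\geqslant F_m-F_n-\kappa a\lambda_m^2,\qquad |\langle p_k,o_l-o_k\rangle|\leqslant C\kappa^2a(\lambda_n^2+\lambda_m^2).$$

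Together with (20), these give, for small $\kappa$,

$$Q_{kl}\geqslant\Big(\frac\nu4-C\kappa\Big)a(\lambda_n^2+\lambda_m^2)\geqslant\frac{\nu a}8(\lambda_n^2+\lambda_m^2)\qquad(l\neq k). \tag{21}$$

This includes $k=\infty$, where $g_k$ and $\lambda_n$ vanish. Since $Q_{kl}+Q_{lk}=\langle g_l-g_k,x_l-x_k\rangle>0$, the points are distinct. Moreover,

$$\|g_l-g_k\|^2\leqslant2\max_j\|G_j\|^2(\lambda_n^2+\lambda_m^2).$$

So (17) holds with $L'=L/2$ if $C_3=16\max_j\|G_j\|^2/\nu$. Let $f$ be the resulting extension. It attains its minimum $0$ at $x_\infty$.

It remains to show that Step 4 selects $a_k=a\varsigma_j$. Take $C_4=4\max_j\|Z_{j+1}-Z_j\|^2$. By (19),

$$f_k-f_{k+1}=\tfrac14(F_n-F_{n+1})\geqslant\delta\|s_k\|^2,$$

so this trial passes (4). By (21) for $Q_{k+1,k}$ and (19), we have $\langle g_{k+1},s_k\rangle\geqslant(\nu/8-\kappa)a\lambda_n^2$. Every earlier trial is $\rho^{-i}s_k$ with $i\geqslant1$. For small $\kappa$, convexity at $x_{k+1}$ gives

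$$f(x_k+\rho^{-i}s_k)-f_k\geqslant\big[(\rho^{-1}-1)(\nu/8-\kappa)-\kappa\big]a\lambda_n^2>0 .$$

Hence all earlier trials are rejected. □

We now apply Lemma 5 to two explicit curves.

**Theorem 3** *Let $t>1/4$ and $L\geqslant C_0\max\{\delta,1/\tau\}$, where $C_0$ is sufficiently large in terms of $t$ and $\rho$.*

*(a) There are an $L$-smooth convex function on $\ell^2$ with a minimizer $z$, and a starting point, for which Algorithm 1 satisfies $\|x_k\|\to\infty$ and*

$$f(x_k)-f(z)\geqslant K^{-1}\|x_0-z\|^2\,k^{-C_1\gamma},\qquad k\geqslant1 .$$

*(b) There are an $L$-smooth convex function on $\ell^2$ with bounded level sets, and a starting point, for which the weak cluster points of Algorithm 1 form a circle of minimizers.*

*Proof:* Let $h=1$ for (a) and $h=0$ for (b). In $L^2(\mathbb R)$, the functions $U_r(v)=(2/\pi)^{1/4}e^{-(v-r)^2}$ satisfy $\langle U_r,U_{r+u}\rangle=e^{-u^2/2}$. In $\mathscr H=L^2(\mathbb R)\oplus\mathbb R^2$, define

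$$X(r)=\big(e^{hr}U_r,\ (1-h)\cos r,\ (1-h)\sin r\big),\qquad Y(r)=\big(e^{-hr+h^2/2}U_{r-h},\,0,\,0\big).$$

For all $r$ and $u$, the formula for the inner products and its derivatives give

$$\langle Y(r),X(r+u)\rangle=e^{-u^2/2},\qquad \|Y(r)\|\leqslant2e^{-hr},$$

$$\|X'(r)\|^2=2e^{2hr},\qquad \|X''(r)\|\leqslant5e^{hr},\qquad |\langle X'(r),X(r+u)\rangle|\leqslant4e^{2hr}. \tag{22}$$

The last inner product equals $(1+u)e^{2r+u-u^2/2}$ if $h=1$, and $ue^{-u^2/2}+\sin u$ if $h=0$.

The negative weight is used here. Put $w_j=1800$ for $j\neq1$, and $w_1=1800(1+W/|W_1|)$. Then

$$w_j\geqslant1800,\qquad \sum_jW_jw_j=0 . \tag{23}$$

Choose $a\in\{\tau,\tau\rho,\dots\}$ with $C_3\leqslant aL<C_3/\rho$, and put

$$C_5=(1+2w_1)/\kappa,\qquad \mu=2C_5\sqrt{C_4\delta a/W}\leqslant C\gamma .$$

For large $C_0$ this choice of $a$ is possible, and it gives $\mu\leqslant1$ and $2C_4\delta a\leqslant\kappa$.

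Starting from a large number $r_0$, define

$$\ell_n=\tfrac12aW\mu\,e^{-(\mu+2h)r_n},\qquad r_{n+1}=r_n+\ell_n,$$

$$X_n=X(r_n),\qquad F_n=e^{-\mu r_n},\qquad \lambda_n=C_5F_ne^{-hr_n},$$

$$V_n=-\frac{X_{n+1}-X_n}{aW},\qquad p_{4n+j}=V_n+w_jF_nY(r_n).$$

The $\ell_n$ decrease, and they are as small as we wish when $r_0$ is large. We assume $\ell_n\leqslant1/10$, which ensures $\zeta_n\in[\frac12,1]$. Note that

$$F_n\ell_n=\frac{W\mu}{2C_5^2}\,a\lambda_n^2 . \tag{24}$$

*Conditions (18) and (19).* Let $\bar v_n$ be the mean of $X'$ on $[r_n,r_{n+1}]$. Then $V_n=-\frac\mu2F_ne^{-2hr_n}\bar v_n$, so $\|V_n\|\leqslant F_ne^{-hr_n}$. Together with (23), this gives (18). The difference $F_n-F_{n+1}$ lies between $\frac12\mu F_n\ell_n$ and $\mu F_n\ell_n$. By (24), $\mu F_n\ell_n=2C_4\delta a^2\lambda_n^2$, which gives (19).

*Condition (20).* For finite $m$ and $n$, put $u=r_m-r_n$. The left side of (20) equals $F_n\big[\Phi(u)+w_j(1-e^{-u^2/2})\big]$, where

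$$\Phi(u)=e^{-\mu u}-1+\tfrac\mu2e^{-2hr_n}\langle\bar v_n,\,X(r_n+u)-X(r_n)\rangle .$$

We have $\Phi(0)=0$. By (22), $|\Phi'(0)|\leqslant4\ell_n$, $|\Phi''(u)|\leqslant6$ for $|u|\leqslant1/10$, and $\Phi(u)\geqslant e^{-\mu u}-6$ for all $u$. There are four cases.

- If $|u|\geqslant1/10$, then $w_j(1-e^{-u^2/2})\geqslant6$, so the left side is at least $F_m$. By (24), $F_m\geqslant\nu a\lambda_m^2/4$ when $r_0$ is large.
- If $|u|\leqslant1/10$, the left side is at least $F_n(u^2-4\ell_n|u|)\geqslant-4F_n\ell_n^2$. Since $\lambda_m^2\leqslant e^{2/5}\lambda_n^2<\frac32\lambda_n^2$, the right side is at most $-\nu a\lambda_n^2/8$. By (24), the inequality holds when $r_0$ is large.
- If $m=\infty$ and $n$ is finite, the left side equals $-F_n+\langle V_n,X_n\rangle+w_jF_n\geqslant(w_j-4)F_n>0$, and the right side is negative.
- If $n=\infty$, the condition reads $F_m\geqslant\nu a\lambda_m^2/4$, as in the first case.

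Thus Lemma 5 applies, and $\ell^2\oplus\mathscr H$ is isometric to $\ell^2$. We have $r_n\to\infty$ and $\ell_n\to0$, and the increments of $e^{(\mu+2h)r_n}$ tend to a positive limit. Hence $F_n$ is asymptotic to a positive multiple of $n^{-\mu/(\mu+2h)}$.

If $h=1$, then $\|X_n\|=e^{r_n}\to\infty$ and $\mu/(\mu+2)\leqslant C_1\gamma$. This proves (a), with $z=x_\infty$.

If $h=0$, the iterates are bounded and $U_{r_n}$ tends weakly to zero. The points $(\cos r_n,\sin r_n)$ accumulate at every point of the unit circle. So the weak cluster points are exactly the points $(\xi_\infty,0,\cos r,\sin r)$.

Finally, let $\mathscr B$ be a closed ball containing all $x_k$ and $x_\infty$, and add $\frac L4\operatorname{dist}(x,\mathscr B)^2$ to $f$. The sum is convex and $L$-smooth, and it has bounded level sets. Its values and gradients at the iterates are unchanged, and rejected trials remain rejected. Since $f(x_k)\to0$, the weak cluster points are minimizers. This proves (b). □

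**Theorem 4** *Let $L\geqslant C_0\max\{\delta,1/\tau\}$, with $C_0\geqslant2$ as in Theorem 3. The lower bound in (1) holds for every $t>1/4$, and the upper bound holds for every $t>1/2$. For each $k$, the lower bound is witnessed by a function with bounded level sets in dimension at most $k+3$.*

*Proof:* The upper bound is Theorem 1. For the lower bound, take the $(L/2)$-smooth function constructed in the proof of Theorem 3(a), and restrict it to the span of $x_0,z,g_0,\dots,g_k$. This subspace contains the relevant gradients and trial points, so the first $k$ iterations are unchanged. As above, they remain unchanged after adding $\frac L4\operatorname{dist}(x,\mathscr B)^2$, where $\mathscr B$ is a ball containing $z,x_0,\dots,x_k$. With $R=\|x_0-z\|$, now replace $f(x)$ by $f(Rx)/R^2$ and $x_0$ by $x_0/R$. This preserves $L$, divides all iterates by $R$, and puts the starting point at distance $1$ from a minimizer. □

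## CONCLUSIONS

For $t>1/2$ and sufficiently large $L$, the dimension-free convergence exponent of the MCG method on smooth convex functions has order exactly $\sqrt{\delta/L}$. For no choice of parameters do convexity, smoothness and bounded level sets imply weak convergence in Hilbert space. When $t>1/2$, both defects disappear if $\beta_k$ is replaced by $\max\{\beta_k,0\}$.

The finite-dimensional examples satisfy the hypotheses of the general convergence theorem in Ref. 2, but their dimension and level sets grow with $k$. They are general convex functions, and the threshold $C_0$ is large, so they do not show slow convergence in the image experiments of that paper. For $1/4<t\leqslant1/2$ the lower bound remains valid, and the exact order of the exponent is left open.
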